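# A DIRECT SUM THEOREM FOR MATRIX-VECTOR METHODS, WITH APPLICATIONS TO SHIFTED SYSTEMS AND SPECTRAL PROJECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much work can be shared among linear systems with the same large matrix $A$, when $A$ is available only through products with $A$ and $A^*$. The bounds are for the worst case over matrices of unrestricted order, in exact arithmetic, and they cover every adaptive randomized method. For $M$ right-hand sides and condition number $\kappa$, no method with $N$ products can guarantee a product of relative residual norms below $((\kappa-1)/(\kappa+1))^{(N+M)/2}$. Separate Chebyshev iterations attain this up to a factor 2 per system. Next, let $\|A\|\le1$ and let $\kappa$ and $1/\delta$ exceed an absolute constant. Solving $M$ shifted systems with one right-hand side and $\sigma_{\min}(A-zI)\ge1/\kappa$ to relative residual $\delta$ costs $\Theta(\min\{M,\kappa^2\log(1/\delta)\}\,\kappa\log(1/\delta))$ products. Applying the spectral projector of the disc $|z|<1/2$ to a unit vector with error $\delta$ costs $\Theta(\kappa^2\log^2(\kappa/\delta))$ products, if $\sigma_{\min}(A-zI)\ge1/\kappa$ on the boundary. Thus contour integration with independent solves is optimal up to a constant, and no method converges geometrically, uniformly on this class.

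**Key words.** Matrix-vector complexity, two search spaces, multiple right-hand sides, shifted linear systems, subspace recycling, spectral projector, singular subspace.

**AMS subject classifications.** 65F10, 65F15 (65F60, 68Q17).

## 1. Introduction.

Consider a large matrix $A$ that we can only multiply by vectors, from either side, and a collection of related problems that we have to solve with it. One example is the JDSVD method of Hochstenbach [8], which meets a new shifted system in every outer step. It stores a left and a right search space, and it may reuse both for the next singular triple. This suggests a question that does not depend on the particular method: how many matrix-vector products can be saved by keeping everything that has been computed?

The simplest strategy keeps nothing. Each system is solved from scratch, for instance by bidiagonalization [13]. For condition number $\kappa$ and relative residual $\delta$, this takes at most about $\kappa\log(1/\delta)$ products per system. Contour integration for spectral projectors [14, 15], combined with such inner solves, is of this type.

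A second strategy shares the work. Block methods [12] treat several right-hand sides together, multishift methods [6] use one Krylov space for all shifts, and recycling methods [17] pass a subspace from one system to the next. The gain can be large: for Hermitian $A$, any number of shifts can be handled for the price of one. For general matrices it is known that certain forms of recycling cannot be combined with shift invariance [18]. However, such a result concerns one family of methods only.

Lower bounds for all methods go back to Nemirovsky and Yudin [11] in the deterministic case. Randomized methods are treated in [1, 2, 3, 16]. The closest result to ours is by Dereziński, Epperly, and Meyer [4], who prove that one system requires $(\frac14-o(1))\kappa\log(1/\delta)$ products. Following [3], they simulate an adaptive method by a block Krylov method. This controls the degree of the polynomials involved, but the degree that is needed does not grow with the number of systems.

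In this paper we use a reduction that preserves the *number* of products. On a suitable random instance, every method is essentially no better than one that expands two search spaces by one vector at a time, as in [8, §7.1]. For such methods we bound the degree of the *determinant* of the residual polynomial. This gives the following worst-case costs, for $\|A\|\le1$ and unrestricted order.

| Problem | Assumption | Number of products |
|---|---|---|
| $M$ right-hand sides | $\sigma_{\min}(A)\ge1/\kappa$ | $(1+o(1))\,M\kappa\log\frac1\delta$ |
| $M$ shifts, one right-hand side | $\sigma_{\min}(A-zI)\ge1/\kappa$ at the shifts | $\Theta\big(\min\{M,\kappa^2\log\frac1\delta\}\,\kappa\log\frac1\delta\big)$ |
| Spectral projector times a vector | $\sigma_{\min}(A-zI)\ge1/\kappa$ for $\lvert z\rvert=\frac12$ | $\Theta\big(\kappa^2\log^2\frac\kappa\delta\big)$ |

The first line is for $\kappa\to\infty$ and $\delta\to0$, uniformly in $M$. For $M=1$ it removes the factor 4 in [4]. The other two lines hold when $\kappa$ and $1/\delta$ exceed an absolute constant. The last one shows a difference in kind between linear systems and spectral projectors: for a fixed large $\kappa$, the best error that can be guaranteed with $N$ products is $\exp(-\Theta(\sqrt N))$.

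Section 2 collects the tools. The reduction is given in §3, and the direct sum theorem in §4. Shifted systems and spectral projectors are the subjects of §5 and §6. In §7 we consider singular subspaces, definite matrices, and the scope of the results, and §8 contains the conclusions.

## 2. Preparations.

Matrices are complex, $\|\cdot\|$ is the two-norm, $e_i$ is the $i$-th coordinate vector, and we write $A-z$ for $A-zI$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute too. For $\kappa>1$ we put
$$\gamma=\gamma(\kappa):=\frac{\kappa+1}{\kappa-1}.$$

**Definition 2.1.** *A* method *is a measurable, possibly randomized procedure that learns about $A$ only through products $Ax$ and $A^*x$. Each vector $x$ may depend on the other input data and on all earlier results. All other computation and storage is free. The* cost *of a problem is the least $N$ such that, for every order $n$, some method with at most $N$ products succeeds with probability at least $2/3$ on each admissible input of order $n$.*

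For a matrix $Y$ with $M$ columns, let $\operatorname{vol}(Y):=\det(Y^*Y)^{1/2}$ be the product of its singular values. We need the following standard facts (see, e.g., [9]).

**Lemma 2.2.** *(a) $\operatorname{vol}(Y)$ is at most the product of the column norms of $Y$.*

*(b) $\operatorname{vol}(FY)\le\|F\|^M\operatorname{vol}(Y)$, and $\operatorname{vol}(YG)=|\det G|\operatorname{vol}(Y)$ for square $G$.*

*(c) The function $\log\det$ is concave on the positive semidefinite matrices.*

All our upper bounds rest on Chebyshev iteration.

**Lemma 2.3.** *If the singular values of $A$ lie in $[1/\kappa,1]$ and $k\ge1$, then $2k-1$ products suffice to find $x$ with $\|b-Ax\|\le2\gamma^{-k}\|b\|$.*

*Proof.* Let $1-\lambda p(\lambda)$ be the Chebyshev polynomial of degree $k$ for $[\kappa^{-2},1]$, scaled to be 1 at the origin. Its modulus on this interval is at most $2\gamma^{-k}$. Take $x=A^*p(AA^*)b$. $\square$

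The next lemma is a classical converse. The measure in it is the harmonic measure of the interval as seen from the origin.

**Lemma 2.4.** *There is a probability measure $\mu$ on $[\kappa^{-2},1]$ such that*
$$\int\log\lambda\,d\mu=2\log\frac2{\kappa+1},\qquad\text{and}\qquad\int\log|p|\,d\mu\ge-k\log\gamma$$
*for every polynomial $p$ of degree at most $k$ with $p(0)=1$.*

*Proof.* Put $\lambda(\zeta)=(\gamma-\zeta)(\gamma-\zeta^{-1})/(\gamma+1)^2$. Then $\lambda(1/\gamma)=0$, and on the unit circle
$$\lambda(\zeta)=|\gamma-\zeta|^2/(\gamma+1)^2\in[\kappa^{-2},1].$$
Let $\mu$ be the image under $\lambda$ of the Poisson measure on the circle for the point $1/\gamma$. Since $\log|\gamma-\zeta|$ is harmonic on the closed disc, the first integral equals $2\log\frac{\gamma-1/\gamma}{\gamma+1}=2\log\frac2{\kappa+1}$. The function $\zeta^kp(\lambda(\zeta))$ is a polynomial with value $\gamma^{-k}$ at $1/\gamma$. The logarithm of its modulus is subharmonic, which gives the inequality. $\square$

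## 3. Reduction to two search spaces.

We first describe the methods to which all others will be reduced.

**Definition 3.1.** *Given $A$ and $B$, start with $\mathcal U=\operatorname{range}(B)$ and $\mathcal V=\{0\}$. A* step *either adds a vector $Av$ with $v\in\mathcal V$ to $\mathcal U$, or adds a vector $A^*u$ with $u\in\mathcal U$ to $\mathcal V$. A matrix $X$ is* $N$-reachable *for $(A,B)$ if its columns lie in $\mathcal V$ after some sequence of at most $N$ steps.*

Bidiagonalization and its block versions proceed in this way, and the expansion by $(Av,A^*u)$ in [8, §7.1] consists of two steps. A general method may also multiply vectors from outside the two spaces. We hide the coordinates by random rotations, as in [3, 4], so that such vectors contribute only random directions. Then we remove these directions by a map of norm close to 1.

**Theorem 3.2.** *Let $\Sigma$ be a positive diagonal matrix of order $n_0$, and let $B_0$ be $n_0\times M$ with orthonormal columns. Let $N\ge0$, $0<\eta<1$, and $m=\lceil n_0(N+M)/\eta^2\rceil$. With independent Haar-distributed unitary $U$ and $V$, put*
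$$A=U(\Sigma\otimes I_m)V^*,\qquad B=U(B_0\otimes e_1).$$
*Suppose that a method is given $B$, uses at most $N$ products, and returns a matrix $X$ with $M$ columns. Then, with probability at least $1-\eta$, there is an $N$-reachable $X_0$ for $(\Sigma,B_0)$ such that*
$$
\begin{aligned}
\operatorname{vol}(B-AX)&\ge(1-\eta)^M\operatorname{vol}(B_0-\Sigma X_0),\\
\operatorname{vol}(A^{-1}B-X)&\ge(1-\eta)^M\operatorname{vol}(\Sigma^{-1}B_0-X_0).
\end{aligned}
$$

*Proof.* We may fix the random choices of the method. Write $\widehat\Sigma=\Sigma\otimes I_m$, and let $g_1,\dots,g_{N+M}$ be independent standard complex Gaussian vectors of length $n_0m$.

We generate $U$ and $V$ while the method runs. At every moment, $U$ has been determined on a subspace $\widehat{\mathcal U}$ and $V$ on a subspace $\widehat{\mathcal V}$. Initially these are $\operatorname{range}(B_0\otimes e_1)$ and $\{0\}$. Given the past, the remaining parts of $U$ and $V$ are independent Haar-distributed isometries between the orthogonal complements. The following two operations preserve this property, because fixing one row or one column of a Haar unitary leaves a Haar isometry of one dimension less.

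(i) *Determine $V^*x$ for a given $x$, and add it to $\widehat{\mathcal V}$.* If $x\in V\widehat{\mathcal V}$, nothing changes. Otherwise, $V^*$ maps the normalized component of $x$ orthogonal to $V\widehat{\mathcal V}$ to a uniform unit vector in $\widehat{\mathcal V}^\perp$. We generate this vector by projecting the next unused $g_t$ onto $\widehat{\mathcal V}^\perp$ and normalizing. The new space is $\widehat{\mathcal V}+\operatorname{span}(g_t)$.

(ii) *Determine $Uy$ for a given $y$, and add $y$ to $\widehat{\mathcal U}$.* Here we use randomness that is independent of all the $g_t$.

A product $Ax$ consists of (i), followed by (ii) with $y=\widehat\Sigma V^*x$. A product $A^*x$ is the same with $U$ and $V$ interchanged. At the end we apply (i) to each column of $X$, and we complete $U$ and $V$ at random. Operation (i) is used at most $N+M$ times.

Now split each vector $x$ into $n_0$ segments $x_i\in\mathbb C^m$. The $i$-th segments of the $g_t$ span a uniformly distributed subspace of dimension $N+M$. Let $\varphi_i$ be the projection of $e_1$ onto its orthogonal complement. The mean of $1-\|\varphi_i\|^2$ is $(N+M)/m$. By Markov's inequality and a union bound, with probability at least $1-\eta$ we have $\|\varphi_i\|^2\ge1-\eta$ for all $i$. In that case, define $\pi:\mathbb C^{n_0m}\to\mathbb C^{n_0}$ by $(\pi x)_i=\varphi_i^*x_i/\|\varphi_i\|^2$. Then
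$$\pi\widehat\Sigma=\Sigma\pi,\qquad\pi(B_0\otimes e_1)=B_0,\qquad\pi g_t=0,\qquad\|\pi\|\le(1-\eta)^{-1}.$$

Follow the pair $(\pi\widehat{\mathcal U},\pi\widehat{\mathcal V})$ through the completed run. It starts as $(\operatorname{range}(B_0),\{0\})$. Operation (i) leaves it unchanged, and operation (ii) performs one step for $(\Sigma,B_0)$. Hence $X_0:=\pi V^*X$ is $N$-reachable. Finally,
$$B_0-\Sigma X_0=\pi U^*(B-AX),\qquad\Sigma^{-1}B_0-X_0=\pi V^*(A^{-1}B-X),$$
and Lemma 2.2(b) applies. $\square$

## 4. Several right-hand sides.

### 4.1. The volume of the residuals.

A method may mix the right-hand sides, so that each product serves all systems at once. The next theorem shows that this cannot make the volume of the residuals decrease faster.

**Theorem 4.1.** *Let $\kappa>1$, $M\ge1$, $N\ge0$, and $0<\eta<1$. There are a random square matrix $A$, with singular values in $[1/\kappa,1]$, and a random matrix $B$, with $M$ orthonormal columns, with the following property. For every method that is given $B$ and uses at most $N$ products, the output $X$ satisfies, with probability at least $1-\eta$,*
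$$\operatorname{vol}(B-AX)\ge(1-\eta)^M\gamma^{-(N+M)/2},\tag{4.1}$$
$$\operatorname{vol}(A^{-1}B-X)\ge\Big((1-\eta)\frac{\kappa+1}2\Big)^M\gamma^{-(N+M)/2}.\tag{4.2}$$
*The order of $A$ is $O((N+M)^5/\eta^2)$.*

*Proof.* Take $\mu$ from Lemma 2.4. By Carathéodory's theorem, there are $\nu\le2N+2$ nodes $\lambda_i\in[\kappa^{-2},1]$ and weights $\mu_i>0$ such that
$$\sum_i\mu_i\lambda_i^j=\int\lambda^j\,d\mu\qquad(-1\le j\le2N).\tag{4.3}$$
For a polynomial $p$ with values in $\mathbb C^M$, let $\widehat p\in\mathbb C^{\nu M}$ be the vector with segments $\sqrt{\mu_i}\,p(\lambda_i)$. We use the same notation, columnwise, for matrix polynomials. Put
$$\Sigma=\operatorname{diag}(\sqrt{\lambda_i})\otimes I_M,\qquad B_0=\widehat{I_M},$$
and let $A$ and $B$ be as in Theorem 3.2. It remains to bound the two volumes for an $N$-reachable $X_0$.

Let $v_1,\dots,v_k$ be the vectors that enlarged $\mathcal V$, in their order of appearance. If $q$ of the steps add a vector to $\mathcal V$, then $k\le q$. Since $\mathcal V\subset\Sigma\mathcal U$, also $k\le\dim\mathcal U\le M+N-q$. Hence
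$$k\le N\qquad\text{and}\qquad k\le(N+M)/2.$$

At every stage, $\mathcal U\subset\operatorname{range}(B_0)+\Sigma\mathcal V$. By induction, therefore, $v_j=\Sigma\widehat p_j$, where $p_j$ is a constant vector plus $\lambda$ times a linear combination of $p_1,\dots,p_{j-1}$. For $P=[p_1\ \cdots\ p_k]$ this reads $P=P_0+\lambda PW$, with $P_0$ constant and $W$ strictly upper triangular of order $k$. Write $X_0=[v_1\ \cdots\ v_k]\,Y$. Then $B_0-\Sigma X_0=\widehat R$, where
$$R(\lambda)=I_M-\lambda P_0(I_k-\lambda W)^{-1}Y$$
is a matrix polynomial of degree at most $k$. The essential observation is that its determinant also has degree at most $k$, instead of $Mk$. Indeed, $\det(I_k-\lambda W)=1$, so Sylvester's determinant identity gives
$$\det R(\lambda)=\det(I_k-\lambda W-\lambda YP_0).$$

We have $\det R(0)=1$. From (4.3), Jensen's inequality with Lemma 2.2(c), and Lemma 2.4 we obtain
$$\log\operatorname{vol}(\widehat R)^2=\log\det\int R^*R\,d\mu\ \ge\int\log|\det R|^2\,d\mu\ \ge-2k\log\gamma.$$
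In the same way,
$$\log\operatorname{vol}(\Sigma^{-1}\widehat R)^2=\log\det\int\lambda^{-1}R^*R\,d\mu\ \ge\ 2M\log\frac{\kappa+1}2-2k\log\gamma.$$
Theorem 3.2 now yields (4.1) and (4.2). $\square$

**Remark 4.2.** Two ingredients of this proof are classical. The formula for $R$ is a state-space realization, and $k$ bounds its McMillan degree [10]. The use of Jensen's inequality is the elementary half of the matrix Szegő theorem [7].

### 4.2. Optimality of separate solves.

We can now determine the cost, including its leading constant.

**Corollary 4.3.** *Let $\kappa>1$ and $\delta_1,\dots,\delta_M\in(0,1)$. For matrices with singular values in $[1/\kappa,1]$, the cost $N$ of finding $x_1,\dots,x_M$ with $\|b_j-Ax_j\|\le\delta_j\|b_j\|$ satisfies*
$$\frac2{\log\gamma}\sum_j\log\frac1{\delta_j}-M\ \le\ N\ \le\ \frac2{\log\gamma}\sum_j\log\frac2{\delta_j}+M.$$

*Proof.* The upper bound follows from Lemma 2.3. For $\eta<2/3$, success and (4.1) occur together with positive probability. Lemma 2.2(a) then gives $\prod_j\delta_j\ge(1-\eta)^M\gamma^{-(N+M)/2}$. Let $\eta\to0$. $\square$

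Since $2/\log\gamma\sim\kappa$, this is the first line of the table in §1. In the following sections, the hard matrix becomes a block of a larger one. We then call it $H$, and we write $T$ for the bound on its condition number.

**Corollary 4.4.** *Let $(H,B)$ be the pair of Theorem 4.1 for $\kappa=T\ge2$ and $\eta=1/4$, and let $0<\beta\le1/100$. Suppose that a method with at most $N$ products achieves, with probability at least $2/3$,*
$$\operatorname{vol}(B-HX)\le\beta^M\qquad\text{or}\qquad\operatorname{vol}(H^{-1}B-X)\le(T\beta)^M.$$
*Then $N\ge\frac18MT\log(1/\beta)$.*

*Proof.* In both cases Theorem 4.1 gives $\beta\ge\frac14\gamma^{-(N+M)/(2M)}$. As $\log\gamma\le4/T$, we find
$$N+M\ge\tfrac12MT\log\frac1{4\beta}\ge\tfrac14MT\log\frac1\beta.$$
Now use $T\log(1/\beta)\ge8$. $\square$

## 5. Shifted systems.

We turn to the systems $(A-z)x=b$, with one right-hand side and many shifts $z$. We shall build a matrix for which the shift has almost no effect on the difficult block $H$, but selects the right-hand side that this block receives.

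### 5.1. Suppressing the shift.

For a square matrix $H$ and $\ell\ge2$, define the block cyclic matrix $K(H)$ by
$$K(H)(x_1,\dots,x_\ell)=\tfrac34\,(Hx_\ell,x_1,\dots,x_{\ell-1}),$$
and let $E_i=e_i\otimes I$. A product with $K(H)$ or its adjoint takes one product with $H$ or $H^*$. The next lemma is a block form of a familiar property of perturbed Jordan blocks (cf. [19]).

**Lemma 5.1.** *Let $|z|\le1/2$ and $t=4z/3$. If $(K(H)-z)x=y$, then*
$$(H-t^\ell)x_\ell=\tfrac43\sum_{i=1}^\ell t^{i-1}y_i.\tag{5.1}$$
*If the singular values of $H$ lie in $[\sigma,1]$ and $(2/3)^\ell\le\sigma/2$, then $\|K(H)\|\le3/4$ and $\|(K(H)-z)^{-1}\|\le C/\sigma$.*

*Proof.* The equations are $Hx_\ell-tx_1=\frac43y_1$ and $x_{i-1}-tx_i=\frac43y_i$ for $i\ge2$. Multiplying the $i$-th one by $t^{i-1}$ and adding gives (5.1). Because $|t|\le2/3$ and $\sigma_{\min}(H-t^\ell)\ge\sigma/2$, we get $\|x_\ell\|\le C\|y\|/\sigma$. The equations for $i\ge2$ then give $\|x\|\le\|x_\ell\|+\frac23\|x\|+\frac43\|y\|$. The bound on $\|K(H)\|$ is immediate. $\square$

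### 5.2. Generating the right-hand sides.

Next we need a known matrix whose resolvent produces independent vectors at the different shifts. A diagonal matrix with eigenvalues near the shifts nearly suffices, but its many distant eigenvalues cause a logarithmic loss. We avoid this by changing the inner product.

**Lemma 5.2.** *Let $\mathcal Q\subset\mathbb C$ be a square with side $1/16$ and center $z_0$, where $|z_0|\le3/8$. Let $T=2^L$, $h=1/(16T)$, $\rho=h/8$, and $r\ge1$. Suppose that $a_1,\dots,a_J\in\mathcal Q$ have mutual distances at least $4h$, and put*
$$Z=\{a_j+\tfrac12\rho\,e^{2\pi\mathrm ik/r}:\ 1\le j\le J,\ 0\le k<r\}.$$
*Then there are a square matrix $D$, a vector $d$, and a matrix $F$ with $Jr$ rows, such that*

*(a) $\|D\|\le3/4$, $\|d\|\le1$, and $\|F\|\le1$;*

*(b) $\|(D-z)^{-1}\|\le CT$ and $\|(D-z)^{-1}d\|\le C$ for $z\in Z$;*

*(c) the square matrix $G$ with columns $g(z):=F(D-z)^{-1}d$, $z\in Z$, has $\sigma_{\min}(G)\ge2^{-r}$.*

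*Proof.* Partition $\mathcal Q$ into $4^L$ cells of side $h$. A cell that contains an $a_j$ gets this point as its base point. Any other cell gets one of its corners, at distance at least $h/2$ from all $a_j$. Such a corner exists, since at most one $a_j$ lies within $h/2$ of the cell.

Let $s=4r$ and $\omega=e^{2\pi\mathrm i/s}$. To a cell with base point $a$ we attach $s$ nodes, at the positions $p=a+\rho\omega^k$, each with weight $1/s$. Nodes of different cells are regarded as distinct. For functions $x$ on the nodes, let $\|x\|_0$ be the weighted two-norm. For $0\le l\le L$, let $Q_l$ be the orthogonal projection that averages over the dyadic squares of side $2^lh$, and let $Q_{L+1}=0$. We give these functions the Hilbert norm
$$\|x\|^2=\sum_{l=0}^{L+1}2^{-l}\|x-Q_lx\|_0^2.$$
Define $D$ as multiplication by $p$, let $d$ be the constant function $\rho$, and put
$$(Fx)_{j,i}=\frac1s\sum_{k=0}^{s-1}\omega^{k(i+1)}x(a_j+\rho\omega^k)\qquad(1\le j\le J,\ 0\le i<r).$$
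The matrices in the statement represent these objects in an orthonormal basis.

We use two inequalities. A square of side $2^ih$ has weight $4^i$, so $\|Q_iy\|_\infty\le2^{-i}\|y\|_0$. From $Q_lx=\sum_{i=l}^LQ_i(x-Q_{i+1}x)$ we get
$$\|Q_lx\|_\infty\le\sum_{i\ge0}2^{-i}\,2^{(i+1)/2}\|x\|\le5\|x\|.\tag{5.2}$$
For any function $f$, the product $(Q_lf)(Q_lx)$ lies in the range of $Q_l$. Therefore
$$\|fx-Q_l(fx)\|_0\le\|f\|_\infty\|x-Q_lx\|_0+\|(f-Q_lf)\,Q_lx\|_0.\tag{5.3}$$

(a) For $f=p-z_0$ we have $\|f\|_\infty\le1/16$, and $\|f-Q_lf\|_\infty\le2^{l+1}h$ for $l\le L$. Since $\|x\|_0^2\le2^{L+1}\|x\|^2$, the last terms in (5.3) satisfy
$$\sum_l2^{-l}\|(f-Q_lf)Q_lx\|_0^2\le8\cdot2^Lh^2\|x\|_0^2\le\tfrac1{16}\|x\|^2.$$
So $\|D\|\le\frac38+\frac1{16}+\frac14<\frac34$. Furthermore, $\|d\|^2=2^{L-1}\rho^2\le1$. The entries of $Fx$ are Fourier coefficients of nonzero frequency within a cell. Bessel's inequality gives $\|Fx\|\le\|x-Q_0x\|_0\le\|x\|$.

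(b) Let $z\in Z$ and $f_z=\rho/(p-z)=(D-z)^{-1}d$. Every node is at distance at least $\rho/2$ from $z$, so $\|f_z\|_\infty\le2$. We claim that
$$\|f_z-Q_lf_z\|_0^2\le C(l+1)\qquad(0\le l\le L+1).\tag{5.4}$$
For $k\ge1$, there are $O(k)$ cells at a distance between $kh$ and $(k+1)h$ from $z$, and $|f_z|\le C/k$ on their nodes. Hence the cells within distance $3\cdot2^lh$ contribute $O(l+1)$ to $\|f_z\|_0^2$. This settles $l=L+1$. For $l\le L$, it accounts for all dyadic squares of side $2^lh$ within distance $2^lh$ of $z$.

Of the other squares, $O(k)$ lie at a distance between $k2^lh$ and $(k+1)2^lh$. On each of them the oscillation of $f_z$ is at most $C2^{-l}k^{-2}$, so each contributes at most $Ck^{-4}$ to the left side of (5.4). Summing over $k$ proves the claim.

It follows that $\|f_z\|\le C$. By (5.2) and (5.3), $\|f_zx\|\le(2+5\|f_z\|)\|x\|$. Since $(D-z)^{-1}$ is multiplication by $f_z/\rho$, its norm is at most $CT$.

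(c) Put $w=(z-a_j)/\rho$. The identity
$$\frac1{\omega^k-w}=\frac1{1-w^s}\sum_{i=0}^{s-1}w^i\omega^{-k(i+1)}$$
shows that $g(z)_{j,i}=w^i/(1-w^s)$. Partition $G$ into $r\times r$ blocks, according to the points $a_j$. Each diagonal block is $(1-2^{-s})^{-1}\operatorname{diag}(2^{-i})$ times the unnormalized Fourier matrix. Its smallest singular value is therefore at least $2^{1-r}$.

In an off-diagonal block $(j,j')$ we have $|w|\ge16\Delta$, where $\Delta=|a_j-a_{j'}|/(4h)\ge1$. The norm of this block is at most $2r\,16^{-3r-1}\Delta^{-4}$. By comparing areas, for fixed $j$ at most $24k$ indices $j'$ have $k\le\Delta<k+1$. Hence $\sum_{j'}\Delta^{-4}\le32$. By the Schur test, the off-diagonal part of $G$ has norm at most $4r\,16^{-3r}\le2^{-r}$. $\square$

### 5.3. The cost of many shifts.

The *shifted problem* is the following. We are given a unit vector $b$ and a set $Z$ of at most $M$ shifts. We know that $\|A\|\le1$ and that $\sigma_{\min}(A-z)\ge1/\kappa$ for $z\in Z$. For every $z\in Z$ we want a vector $x_z$ with $\|b-(A-z)x_z\|\le\delta$.

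**Theorem 5.3.** *There are absolute constants $\kappa_0$ and $\delta_0>0$ such that, for all $M\ge1$, $\kappa\ge\kappa_0$, and $0<\delta\le\delta_0$, the cost of the shifted problem is*
$$\Theta\Big(\min\Big\{M,\ \kappa^2\log\frac1\delta\Big\}\ \kappa\log\frac1\delta\Big).$$
*Moreover, the cost is $\Theta(M\kappa\log(1/\delta))$ for every fixed set of $M$ shifts in $|z|\le1/4$ whose mutual distances are at least $C/\kappa$, with $C$ a suitable absolute constant.*

*Proof.* We start with the upper bound. All shifts with $|z|>2$ are handled together by $O(\log(1/\delta))$ terms of the Neumann series. By Lemma 2.3, each other shift costs $O(\kappa\log(1/\delta))$ products.

Alternatively, divide the shifts with $|z|\le2$ into $O(\kappa^2)$ groups of diameter at most $1/(4\kappa)$. In each group choose a shift $z'$. Starting from $y_0=b$, compute vectors with
$$\|(A-z')y_{i+1}-y_i\|\le\tfrac14\delta\|y_i\|\qquad(0\le i<k:=\lceil\log_2(2/\delta)\rceil).$$
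Then $\|y_i\|\le(2\kappa)^i$. For each $z$ in the group, the residual of $x_z=\sum_{i<k}(z-z')^iy_{i+1}$ telescopes, and its norm is at most $2^{-k}+\delta/2\le\delta$. In total this takes $O(\kappa^2\log(1/\delta))$ solves.

For the lower bound, take the objects of Lemma 5.2, with $T\ge4$ and $r\le\frac14\log_2(1/\delta)$. Note that $|z|\le1/2$ on $Z$. Suppose that a method solves the shifted problem for this $Z$ with $N$ products. Let $(H,B)$ be as in Corollary 4.4, with $Jr$ right-hand sides. Choose the least $\ell$ with $(2/3)^\ell\le\delta/(2T)$, and put
$$A=\begin{pmatrix}K(H)&\frac1{4T}E_1BF&0\\0&D&\frac14de_\ell^T\\0&0&K(1/T)\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\e_1\end{pmatrix},$$
where $1/T$ is regarded as a $1\times1$ matrix. Then $\|A\|\le\frac34+\frac14=1$. If $B$ is known, a product with $A$ or $A^*$ takes one product with $H$ or $H^*$.

Let $z\in Z$, and solve $(A-z)x=y$ by back substitution in the three blocks. Lemma 5.1 gives $\|x^{(3)}\|\le CT\|y\|$. The two bounds of Lemma 5.2(b) give $\|x^{(2)}\|\le CT\|y\|$, so that
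$$\big\|\tfrac1{4T}E_1BFx^{(2)}\big\|\le C\|y\|.\tag{5.5}$$
By Lemma 5.1 again, $\|x^{(1)}\|\le CT\|y\|$. Thus $\|(A-z)^{-1}\|\le C_1T$ with an absolute constant $C_1$. We let $T$ be the largest power of two with $C_1T\le\kappa$. Then $A$ is admissible.

Let $t=4z/3$ and $\alpha=(1-Tt^\ell)^{-1}$, so that $|\alpha|\ge2/3$. For $y=b$, formula (5.1) shows that the last entry of $x^{(3)}$ is $\frac43T\alpha$. Hence $x^{(2)}=-\frac13T\alpha(D-z)^{-1}d$. By linearity and (5.5), any $x_z$ with residual norm at most $\delta$ satisfies
$$(K(H)-z)\,x_z^{(1)}=\tfrac1{12}\alpha E_1Bg(z)+O(\delta).$$
We apply (5.1) once more, and use $\|x_z\|\le CT$ and $|t|^\ell\le\delta/(2T)$. For $\widetilde x_z:=9\alpha^{-1}E_\ell^Tx_z^{(1)}$ this gives
$$\|Bg(z)-H\widetilde x_z\|\le C\delta.$$

Collect these vectors in $\widetilde X$, and put $X=\widetilde XG^{-1}$. Lemmas 2.2 and 5.2(c) yield
$$\operatorname{vol}(B-HX)=\frac{\operatorname{vol}(BG-H\widetilde X)}{|\det G|}\le(C2^r\delta)^{Jr}\le(\delta^{1/2})^{Jr},$$
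provided that $\delta_0$ is small enough. By Corollary 4.4,
$$N\ge c\,Jr\,\kappa\log(1/\delta).$$

It remains to choose the points. A grid in $\mathcal Q$ allows $J=\min\{M,T^2/16\}$. With $r=\min\{\lfloor M/J\rfloor,\lfloor\frac14\log_2(1/\delta)\rfloor\}$ we have $Jr\le M$ and $Jr\ge c\min\{M,\kappa^2\log(1/\delta)\}$. This proves the first statement.

For the second statement, take $C$ so large that $C/\kappa\ge4h$, and let $r=1$. Consider the points $z-\rho/2$, where $z$ runs through the given shifts. They are covered by a bounded number of squares $\mathcal Q$ as in Lemma 5.2. One of these contains $J\ge cM$ of the points, and we take those as the $a_j$. $\square$

For Hermitian $A$, the approximations of Lemma 2.3 to $(A-z)^{-1}b$ are polynomials in $A$ applied to $b$. So $O(\kappa\log(1/\delta))$ products serve all shifts. Theorem 5.3 shows that for general matrices, sharing saves at most a constant factor in the worst case until the number of shifts reaches the order $\kappa^2\log(1/\delta)$.

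## 6. Spectral projectors.

Suppose that $\|A\|\le1$ and that $\sigma_{\min}(A-z)\ge1/\kappa$ on the circle $|z|=1/2$. The spectral projector for the eigenvalues inside this circle is
$$\mathcal P=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}(z-A)^{-1}\,dz.$$
Given a unit vector $b$, the *projector problem* asks for a vector $y$ with $\|y-\mathcal Pb\|\le\delta$. Only one vector is wanted, so one might hope to avoid the many solves of a quadrature rule. This turns out to be impossible.

**Theorem 6.1.** *There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $0<\delta\le1$, the cost of the projector problem is $\Theta(\kappa^2\log^2(\kappa/\delta))$.*

*Proof.* The function $z(z-A)^{-1}$ is analytic, with norm at most $\kappa$, within distance $1/(4\kappa)$ of the circle. Its $j$-th Fourier coefficient on the circle therefore has norm at most $\kappa(1+\frac1{2\kappa})^{-|j|}$, and its mean is $\mathcal P$. So the trapezoidal rule with $O(\kappa\log(\kappa/\delta))$ nodes has error at most $\delta/2$. We solve the system at each node to residual norm $\delta/\kappa$, with $O(\kappa\log(\kappa/\delta))$ products. This adds at most $\delta/2$ to the error, and proves the upper bound.

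For the lower bound, suppose that a method uses $N$ products. For a large $T$, to be chosen below, put
$$\Lambda=\log(T/\delta),\qquad M=\ell=\lceil T\Lambda/16\rceil,\qquad\theta=1-1/T.$$
Then $M\ge T$. Let $(H,B)$ be as in Corollary 4.4, with $M$ right-hand sides. Let $S$ and $\Pi$ be the nilpotent and the cyclic shift of order $M$. Both map $e_i$ to $e_{i+1}$ for $i<M$, while $Se_M=0$ and $\Pi e_M=e_1$. Define
$$A=\begin{pmatrix}\frac\theta2S\otimes I&\frac1{4\sqrt T}(e_1\otimes I)E_\ell^T&0&0\\0&K(H)&\frac1{4T}E_1B&0\\0&0&\frac1{2\theta}\Pi^{-1}&\frac14e_Me_\ell^T\\0&0&0&K(T^{-1/2})\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\0\\e_1\end{pmatrix}.$$
Again $\|A\|\le1$, and each product with $A$ or $A^*$ takes one product with $H$ or $H^*$.

Denote the blocks by $A_{ij}$, and let $R_i=(z-A_{ii})^{-1}$. We have
$$\Big(z-\frac\theta2S\Big)^{-1}e_1=\sum_{k=0}^{M-1}\frac{(\theta/2)^k}{z^{k+1}}\,e_{k+1},\qquad R_3e_M=\frac{-2\theta}{1-(2\theta z)^M}\sum_{k=0}^{M-1}(2\theta z)^ke_{k+1}.\tag{6.1}$$
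On the circle, both vectors have norm $O(\sqrt T)$, because $\sum_k\theta^{2k}\le T$ and $\theta^M\le1/e$. Together with Neumann series for $R_1$ and $R_3$, and Lemma 5.1 for $R_2$ and $R_4$, this gives
$$\|R_1\|,\|R_2\|,\|R_3\|\le CT,\qquad\|R_4\|,\|R_3A_{34}\|\le C\sqrt T,\qquad\|R_1A_{12}\|,\|R_2A_{23}\|\le C.$$
For $i\le j$, the $(i,j)$ block of $(z-A)^{-1}$ is $R_iA_{i,i+1}R_{i+1}\cdots A_{j-1,j}R_j$. Hence $\|(z-A)^{-1}\|\le C_2T$ on the circle, with an absolute constant $C_2$. The choice $T=\kappa/C_2$ makes $A$ admissible.

The functions $R_2$, $R_3$, and $R_4$ are analytic on $|z|\le1/2$. Since $\ell=M$, formula (5.1) shows that, apart from terms of degree at least $M$ in $z$,
$$E_\ell^TR_2E_1=-\tfrac43H^{-1},\qquad e_\ell^TR_4e_1=-\tfrac43\sqrt T.$$
The first block of $\mathcal Pb$ is the residue at 0 of $R_1A_{12}R_2A_{23}R_3A_{34}R_4e_1$. By (6.1), it consists exactly of the $M$ segments
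$$-\frac{\theta^{2k+1}}{18T}\,H^{-1}Be_{k+1}\qquad(0\le k<M).$$
So the single vector $\mathcal Pb$ contains the solutions of all $M$ systems.

Let $\|y-\mathcal Pb\|\le\delta$. Rescaling the corresponding segments of $y$ gives a matrix $X$ with $\|H^{-1}B-X\|_F\le18T\theta^{-2M}\delta$. By Lemma 2.2(a) and the inequality between the arithmetic and geometric means,
$$\operatorname{vol}(H^{-1}B-X)\le\Big(18T\,\theta^{-2M}\frac\delta{\sqrt M}\Big)^M.$$
Here $\theta^{-2M}\le e^{4M/T}\le e^{\Lambda/4+1}$, and $\delta/\sqrt M\le(\delta/T)^{1/2}=e^{-\Lambda/2}$. If $\kappa_0$ is large enough, Corollary 4.4 therefore applies with $\beta=e^{-\Lambda/8}$. We conclude that
$$N\ge MT\Lambda/64\ge c\,\kappa^2\log^2(\kappa/\delta).\qquad\square$$

Thus, for a fixed $\kappa\ge\kappa_0$, no method has an error bound of the form $Cq^N$ with $q<1$ on this whole class, even if $C$ and $q$ may depend on $\kappa$.

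Nonnormality is essential here. For normal $A$, the projector is a step function of $A^*A$, and the spectrum of $A^*A$ stays at distance at least $c/\kappa$ from the jump. Polynomial approximation of the sign function [5] then needs only $O(\kappa\log(2/\delta))$ products.

## 7. Further aspects.

### 7.1. Refinement of singular subspaces.

An attractive feature of JDSVD is that it can start from both left and right approximations [8, §1 and §7.4]. The next result shows that, without a preconditioner, even exact left vectors do not lower the order of the worst-case cost.

**Proposition 7.1.** *Let $\kappa\ge3$ and $0<\delta\le1/400$. Suppose that the square matrix $A$ has $M$ zero singular values, and that the others lie in $[1/\kappa,1]$. We are given the null space of $A^*$, and an $M$-dimensional subspace whose largest angle with the null space of $A$ is at most $\pi/4$. The cost of finding an $M$-dimensional subspace for which the sine of this angle is at most $\delta$ is $\Theta(M\kappa\log(1/\delta))$.*

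*Proof.* For the upper bound, apply the Chebyshev polynomial from Lemma 2.3, evaluated at $A^*A$, to each basis vector. This multiplies the tangent of the angle by at most $2\gamma^{-k}$.

For the lower bound, take $(H,B)$ from Corollary 4.4 with $T=\kappa/\sqrt2$, and let
$$A=\frac1{\sqrt2}\begin{pmatrix}H&-B/T\\0&0\end{pmatrix}.$$
The nonzero singular values lie in $[1/\kappa,1]$. The null space consists of the vectors $(Yu,u)$, where $Y=H^{-1}B/T$ and $\|Y\|\le1$. So the last $M$ coordinate vectors span the null space of $A^*$, and they also give an admissible starting subspace.

Let $\binom{V_1}{V_2}$ be an orthonormal basis of a successful output. Then $\|V_1-YV_2\|\le\sqrt2\,\delta$, which implies $\sigma_{\min}(V_2)\ge(1-\sqrt2\,\delta)/2$. Hence $X=TV_1V_2^{-1}$ satisfies $\|H^{-1}B-X\|\le4T\delta$. Apply Corollary 4.4 with $\beta=4\delta$. $\square$

### 7.2. Positive definite matrices.

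The direct sum theorem has a counterpart in the setting of block conjugate gradients.

**Proposition 7.2.** *In Theorem 4.1, one may take $A$ Hermitian with eigenvalues in $[1/\kappa,1]$, if (4.1) and (4.2) are replaced by*
$$\operatorname{vol}(B-AX)\ge(1-\eta)^M\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{N+M}.$$

*Proof.* Take $\mu$ from Lemma 2.4 with $\sqrt\kappa$ in place of $\kappa$, and require (4.3) for $0\le j\le2(N+M)$. Let $\Sigma=\operatorname{diag}(\lambda_i)\otimes I_M$. The proof of Theorem 3.2 applies with $V=U$ and a single space. After applying $\pi$, this space starts as $\operatorname{range}(B_0)$, and each product adds $\Sigma v$ for one of its vectors $v$. It therefore has a basis $\widehat p_1,\dots,\widehat p_k$, where $k\le N+M$ and $P=P_0+\lambda PW$ as before. The residual is $\widehat R$ with $R=I-\lambda PY$, and the determinant argument is unchanged. $\square$

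### 7.3. Scope of the results.

For a matrix of order $n$, $n$ products always suffice, so the lower bounds require large matrices. In Theorems 5.3 and 6.1 and in Proposition 7.1, an order that is polynomial in the stated cost is enough. We have not tried to optimize this order or the constants $\kappa_0$ and $\delta_0$.

The model excludes factorizations and preconditioners that are built from the entries of $A$. It also counts all products equally, whether or not they are carried out in blocks. So the results do not contradict the practical gains of block and recycling methods that come from favorable spectra or from reduced memory traffic.

## 8. Conclusions.

On suitable random matrices, every matrix-vector method for linear systems is essentially no better than a method with two search spaces that uses the same number of products. For such a method, the degree of the determinant of the residual polynomial is bounded by the dimension of the right search space. As a result, the worst-case costs of different right-hand sides add up, with the Chebyshev constant.

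A nonnormal matrix can hide many right-hand sides in one family of shifted systems, and even in one product with a spectral projector. For large $\kappa$ and small $\delta$, separate solves, local Taylor expansions, and the trapezoidal rule are therefore optimal up to constant factors. A better guarantee has to rest on more than bounds on $\|A\|$ and $\sigma_{\min}(A-zI)$, for instance on symmetry, on the distribution of the spectrum, or on a preconditioner.
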